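\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\Large\bf Uniformly Parabolic Systems with Interconnected Obstacles and Solution-Dependent Volatility: Uniqueness for Dini Data and a Counterexample for Continuous Switching Costs}
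\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems of PDEs with interconnected obstacles in which the volatility, the drift and the drivers are Lipschitz functions of all the components of the solution, with no monotonicity. The data are bounded, the volatility is uniformly non-degenerate, and the cost of every loop of switches is bounded away from zero. If the switching costs, the terminal values and the volatility are uniformly continuous, a bounded continuous viscosity solution exists on any horizon. If they are Dini continuous, it is unique and is a Lipschitz function of the data in the supremum norm. Continuity is not enough: with three modes in dimension three, uniqueness can fail for costs with modulus $C/|\log r|$, all the other data being smooth. When the data are Dini continuous and also Lipschitz in space, the associated coupled forward-backward system with oblique reflection has a unique solution. The main tool is a bound on the expected integral of the Hessian of a Dini continuous solution of a parabolic equation, up to the exit time of an arbitrary open set.
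\end{abstract}

\noindent\textbf{Keywords}: Interconnected obstacles; Quasilinear parabolic system; Viscosity solution; Optimal switching; Forward-backward SDE; Oblique reflection; Dini condition; Non-uniqueness.

\section{Introduction}

Let $\I:=\{1,\dots,m\}$ with $m\ge2$. This paper deals with the following system, whose unknown is a function $u=(u^i)_{i\in\I}$ on $[0,T]\times\R^k$: for all $i\in\I$,
\begin{equation}\label{pde}
\begin{cases}
\min\Big\{u^i-\displaystyle\max_{j\ne i}\big(u^j-g_{ij}(t,x)\big)\ ;\ -\partial_tu^i-\mathcal L^uu^i-f_i\big(t,x,u,\sigma^\top(t,x,u)Du^i\big)\Big\}=0,\\
u^i(T,x)=h_i(x),
\end{cases}
\end{equation}
where
\begin{equation}
\mathcal L^u\varphi:=b(t,x,u(t,x))\cdot D\varphi+\tfrac12\Tr\big[(\sigma\sigma^\top)(t,x,u(t,x))D^2\varphi\big].
\end{equation}
The solution thus enters the obstacles, the drivers and the operator itself. No monotonicity in $u$ is imposed on $b$, $\sigma$ or $f_i$.

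System \eqref{pde} describes a switching problem with feedback on the price. A producer faces a price $X$ and can run a plant in $m$ modes. In mode $i$ she earns $f_i(s,X_s)$ per unit of time, and $h_i(X_T)$ at the horizon. She pays $g_{ij}(s,X_s)$ to pass from $i$ to $j$. The value of the plant in mode $i$ is
\[
u^i(t,x)=\sup_{\alpha}\E\Big[\int_t^Tf_{\alpha(s)}(s,X_s)ds-A^\alpha+h_{\alpha(T)}(X_T)\,\Big|\,X_t=x\Big],
\]
where $\alpha$ runs over the switching strategies that start from $i$, and $A^\alpha$ is the total cost of $\alpha$. If the market reacts to these valuations, the drift and the volatility of $X$ become functions of $u(s,X_s)$. An equilibrium is then a function $u$ which is the value of the switching problem for the price that it generates. The probabilistic counterpart of \eqref{pde} is a coupled forward-backward system with oblique reflection: for $i\in\I$ and $s\in[t,T]$,
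\begin{equation}\label{fb}
\begin{cases}
X_s=x+\int_t^sb(r,X_r,Y_r)dr+\int_t^s\sigma(r,X_r,Y_r)dB_r,\\[2pt]
Y^i_s=h_i(X_T)+\int_s^Tf_i(r,X_r,Y_r,Z^i_r)dr+K^i_T-K^i_s-\int_s^TZ^i_rdB_r,\\[2pt]
Y^i_s\ge\max_{j\ne i}\big(Y^j_s-g_{ij}(s,X_s)\big),\\[2pt]
\int_t^T\big[Y^i_r-\max_{j\ne i}\big(Y^j_r-g_{ij}(r,X_r)\big)\big]dK^i_r=0.
\end{cases}
\end{equation}

Much is known when $b$ and $\sigma$ do not depend on the solution. The backward system was solved by Hu and Tang \cite{HT} and by Hamad\`ene and Zhang \cite{HZ}. Chassagneux, Elie and Kharroubi \cite{CEK} removed the monotonicity of the drivers. For the PDEs, Hamad\`ene and Morlais \cite{HM} treated monotone drivers, and Hamad\`ene, Mnif and Neffati \cite{HMN} treated general Lipschitz ones. There are extensions to jumps \cite{HMN2}, and existence results for drivers that involve all the $Z^j$ \cite{CR,DFH}. In these works the law of the forward process does not depend on the solution. Coupled systems without reflection were solved on arbitrary horizons, for non-degenerate $\sigma$, by Ma, Protter and Yong \cite{MPY} and by Delarue \cite{De}. Coupled systems with other kinds of reflection appear in \cite{MC,Nie}; see also \cite{AF} for oblique reflection with a random horizon. We know of no earlier well-posedness result for \eqref{pde} or \eqref{fb} on an arbitrary horizon with a volatility that depends on the solution.

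The method of \cite{HMN} is to freeze the unknown in the drivers and to show that the resulting map is a contraction. It requires no regularity of the costs beyond continuity. We ask whether uniqueness survives when the unknown also has to be frozen in the operator. A contraction would now require the value of a switching problem to be a \emph{Lipschitz} function of the volatility. For data with modulus of continuity $\omega$, however, the usual coupling or doubling of variables (see \cite{JK}) only gives a bound of order $\omega(\|\sigma-\bar\sigma\|_\infty)$. Global Sobolev estimates of $D^2u$ are not available either, since $u$ can be as rough as the costs. It turns out that the answer depends on $\omega$.

We assume that the data are bounded and Lipschitz in $(y,z)$, that $\sigma\sigma^\top$ is uniformly elliptic, that the cost of each loop is bounded away from zero, and that $\sigma$, $g$, $h$ have a modulus of continuity $\omega$ in $(t,x)$. These are conditions (H1)--(H4) below. Our results are as follows.
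\begin{itemize}
\item[a)] System \eqref{pde} has a bounded continuous viscosity solution for every $T$ (Theorem \ref{thm:exist}).
\item[b)] If $\int_0^1\omega(r)\,dr/r<\infty$, it has only one, and this solution is a Lipschitz function of $(b,\sigma,f,g,h)$ in the supremum norm (Theorem \ref{thm:main}).
\item[c)] If in addition the data are Lipschitz in $x$, then \eqref{fb} has a unique solution (Theorem \ref{thm:fb}).
\item[d)] For $m=k=3$, uniqueness can fail for both \eqref{pde} and \eqref{fb} when the costs have modulus $C/|\log r|$, even though $\sigma=\sigma(y)$ is smooth and $b,f,h$ are constant (Theorem \ref{thm:counter}).
\end{itemize}
So for $m,k\ge3$ and moduli of the form $C|\log r|^{-\gamma}$, uniqueness holds for all such data exactly when $\gamma>1$. Unlike \cite{HMN}, we do not treat degenerate volatilities or unbounded data. Some restriction is needed for a global result, since with $\sigma=0$ the system contains the inviscid Burgers equation.

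Statement b) rests on Proposition \ref{prop:hess}. Let $u$ have a Dini modulus $\varpi$ and solve a uniformly parabolic equation in an open set, on which no regularity is assumed. Let $X$ be the diffusion of a possibly different uniformly parabolic operator, and let $\tau$ be its exit time. If the leading coefficients of both operators are Dini continuous, then $\E\int_t^{\tau\wedge(t+\delta)}|D^2u|(s,X_s)ds$ tends to $0$ with $\delta$, uniformly in the open set. The reason is that the part of $D^2u$ at scale $r$ is at most of order $\varpi(r)$ times the rate at which $X$ exits at that scale, and $X$ exits only once.

Section 2 fixes the assumptions and lists the results that we quote. Section 3 proves the estimate of the Hessian, and Section 4 proves a) and b). Section 5 is devoted to \eqref{fb}, and Section 6 to the counterexample.

\section{Preliminaries and notations}

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_s)$. We use the following spaces of adapted processes on $[t,T]$:
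\begin{itemize}
\item[a)] $\mathcal S^2$, the continuous processes with $\E\sup_s|Y_s|^2<\infty$;
\item[b)] $\mathcal H^2$, the progressive processes with $\E\int_t^T|Z_s|^2ds<\infty$.
\end{itemize}
A solution of \eqref{fb} has $X,Y,K\in\mathcal S^2$ and $Z\in\mathcal H^2$, with each $K^i$ non-decreasing and $K^i_t=0$.

On $\R^m$ we use the norm $|y|=\max_i|y_i|$. Points of $\R^{1+k}$ are written $\xi=(t,x)$, and distances between them are parabolic: $|t-t'|^{1/2}+|x-x'|$. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is a \emph{Dini} modulus if $\int_0^1\omega(r)dr/r<\infty$.

The functions $b(t,x,y)\in\R^k$, $\sigma(t,x,y)\in\R^{k\times d}$ and $f_i(t,x,y,z)\in\R$ are defined for $(t,x)\in[0,T]\times\R^k$, $y\in\R^m$, $z\in\R^d$. The assumptions involve a constant $\Lambda\ge1$ and a modulus $\omega$.
\begin{itemize}
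\item[\textbf{(H1)}] $b$ and $\sigma$ are continuous, bounded by $\Lambda$ and $\Lambda$-Lipschitz in $y$. Moreover $\sigma\sigma^\top\ge\Lambda^{-1}I$, and $\sigma(\cdot,\cdot,y)$ has modulus $\omega$ for every $y$.
\item[\textbf{(H2)}] Each $f_i$ is continuous in $(t,x)$ uniformly with respect to $(y,z)$, is $\Lambda$-Lipschitz in $y$ and in $z$, and $|f_i(t,x,0,0)|\le\Lambda$.
\item[\textbf{(H3)}] For $i\ne j$, $g_{ij}$ has modulus $\omega$ and $0\le g_{ij}\le\Lambda$. For all distinct $i_1,\dots,i_l$ with $l\ge2$,
\[
g_{i_1i_2}+g_{i_2i_3}+\dots+g_{i_li_1}\ge\Lambda^{-1}.
\]
\item[\textbf{(H4)}] Each $h_i$ has modulus $\omega$, $|h_i|\le\Lambda$, and $h_i\ge\max_{j\ne i}(h_j-g_{ij}(T,\cdot))$.
\item[\textbf{(H5)}] $\omega$ is a Dini modulus.
\item[\textbf{(H6)}] $b,\sigma,f,g,h$ are Lipschitz in $x$, uniformly in the other variables.
\end{itemize}
We gather the lower order terms in
\[
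G_i(t,x,y,q):=b(t,x,y)\cdot q+f_i(t,x,y,\sigma^\top(t,x,y)q).
\]
This function is Lipschitz in $q$ with constant $L:=\Lambda+\Lambda^2$, and
\begin{equation}\label{G}
|G_i(t,x,y,0)|\le\Lambda(1+|y|),\qquad |G_i(t,x,y,q)-G_i(t,x,y',q)|\le L(1+|q|)|y-y'|.
\end{equation}

\begin{definition}
A \emph{viscosity solution} of \eqref{pde} is a bounded continuous function $u:[0,T]\times\R^k\to\R^m$ with $u(T,\cdot)=h$ and the following property. If $\varphi\in C^{1,2}$ and $u^i-\varphi$ has a local minimum (resp.\ maximum) at a point of $[0,T)\times\R^k$, then at this point
\[
\min\Big\{u^i-\max_{j\ne i}(u^j-g_{ij})\ ;\ -\partial_t\varphi-\tfrac12\Tr[(\sigma\sigma^\top)(t,x,u)D^2\varphi]-G_i(t,x,u,D\varphi)\Big\}\ge0\quad(\text{resp.}\le0).
\]
\end{definition}

For frozen coefficients we rely on the following result.

\begin{theorem}[{\cite[Theorem 1]{HM}; \cite[Proposition 3.3, Theorem 4.2]{HMN}}]\label{thm:frozen}
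Suppose that $b$, $\sigma$ and $f$ do not depend on $y$, that $b$ and $\sigma$ are continuous and Lipschitz in $x$, and that (H2)--(H4) hold. Then \eqref{pde} has exactly one viscosity solution $u$, and \eqref{fb} has a solution with $Y_s=u(s,X_s)$.
\end{theorem}

We also need three standard facts about scalar equations. Fix $p:=2(k+2)$. Given $\Lambda'\ge1$ and a Dini modulus $\varpi$ with $\varpi(r)\ge\sqrt r$ on $[0,1]$, let $\mathfrak L$ be the class of operators
\[
\A=\partial_t+\tfrac12\Tr[a(t,x)D^2]+\mathsf b(t,x)\cdot D\quad\text{on }\R^{1+k}
\]
such that $a$ is symmetric with modulus $\varpi$, $I/\Lambda'\le a\le\Lambda'I$, and $\mathsf b$ is Borel with $|\mathsf b|\le\Lambda'$. Each $\A\in\mathfrak L$ generates a unique strong Markov diffusion $(X,\PP_{t,x})$ \cite{SV}, and It\^o's formula holds for functions in $W^{1,2}_{p,\rm loc}$ \cite{Kr}. We write
\begin{gather*}
Q_r(s,z):=(s,s+r^2)\times(z+(-r,r)^k),\qquad Q^*_r(s,z):=(s,s+\tfrac32r^2)\times(z+(-2r,2r)^k),\\
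\|V\|_Q:=\Big(\frac1{|Q|}\int_Q|V|^p\Big)^{1/p},\qquad \DD w:=|Dw|+|D^2w|.
\end{gather*}

\begin{itemize}
\item[\textbf{(F1)}] (Linear theory \cite{Kr,LSU}.) Let $\A\in\mathfrak L$, let $\OO$ be open, and let $V\in L^p_{\rm loc}(\OO)$. Suppose that $w$ is bounded and Borel, and that
\[
w(t,x)=\E_{t,x}\Big[w(\tau_Q,X_{\tau_Q})+\int_t^{\tau_Q}V(s,X_s)ds\Big]
\]
in every cylinder $Q\Subset\OO$, where $\tau_Q$ is the exit time from $Q$. Then $w\in W^{1,2}_{p,\rm loc}(\OO)$ and $-\A w=V$ a.e. If $r\le1$ and $Q_r^*(s,z)\subset\OO$, then
\[
\big\||\partial_tw|+\DD w\big\|_{Q_r(s,z)}\le C\sup_{Q^*_r(s,z)}\big(r^{-2}|w|+|V|\big),\qquad C=C(k,\Lambda',\varpi).
\]

\item[\textbf{(F2)}] (\cite{CKS}.) Let $a$ be continuous, bounded and uniformly elliptic. Let $H(t,x,q)$ be continuous and uniformly Lipschitz in $q$, and put $\mathcal Pw:=-\partial_tw-\frac12\Tr[aD^2w]-H(t,x,Dw)$. A continuous viscosity solution of $\mathcal Pw=0$ in an open set belongs to $W^{1,2}_{p,\rm loc}$ and solves the equation a.e. If $w$ is a continuous viscosity supersolution, and $\varphi\in W^{1,2}_{p,\rm loc}$ satisfies $\mathcal P\varphi\le-\epsilon<0$ a.e., then $\varphi-w$ has no local maximum in the open set.

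\item[\textbf{(F3)}] (Weak Harnack inequality \cite{KS,Wa,CKS}.) For $r\le1$ let
\[
\mathcal Q_r:=[t,t+r^2)\times B(x,r),\qquad \mathcal Q_r^+:=(t+\tfrac12r^2,t+\tfrac34r^2)\times B(x,r/2).
\]
Let $a$ be continuous with $\Lambda^{-1}I\le a\le\Lambda^2I$. Let $w\ge0$ be a continuous viscosity solution of $-\partial_tw-\frac12\Tr[aD^2w]+L|Dw|\ge-\lambda$ in $\mathcal Q_r$, where $\lambda\ge0$. If $w\ge A$ on a fraction at least $1/(2m)$ of $\mathcal Q_r^+$, then $w\ge cA-C\lambda r^2$ on $\mathcal Q_{r/2}$. The positive constants $c,C$ depend only on $k,m,\Lambda$.
\end{itemize}

\section{An estimate of the Hessian in an arbitrary open set}

In this section $c$ and $C$ are positive constants that depend only on $k,\Lambda',\varpi$. Our aim is the following result.

\begin{proposition}\label{prop:hess}
Let $\A,\A'\in\mathfrak L$, and let $\OO\subset\R^{1+k}$ be open. Let $u$ be a bounded function on $\R^{1+k}$ with modulus $\varpi$, such that $u\in W^{1,2}_{p,\rm loc}(\OO)$ and $|\A u|\le\Lambda'$ a.e.\ in $\OO$. Denote by $\E'$ the expectation for the diffusion of $\A'$, and by $\tau$ the exit time of $(s,X_s)$ from $\OO$. Then for all $(t,x)$ and $\delta\le1$,
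\[
\E'_{t,x}\int_t^{\tau\wedge(t+\delta)}(1+\DD u)(s,X_s)\,ds\le\eta(\delta):=C\int_0^{\sqrt\delta}\frac{\varpi(r)}r\,dr .
\]
\end{proposition}

Since two operators are involved, we must compare their hitting probabilities. This is done in two lemmas of a classical nature. The first uses Levi's method in the form of \cite{BP}; see also \cite{DKL} for Dini coefficients. The second uses the moment method of \cite{BPP}; see \cite{LU} for the comparison of capacities through Gaussian bounds. Put $\gamma_\beta(\theta,y):=(2\pi\beta\theta)^{-k/2}e^{-|y|^2/(2\beta\theta)}$ for $\theta>0$, and $\gamma_\beta:=0$ for $\theta\le0$.

\begin{lemma}\label{lem:gauss}
The diffusion of $\A\in\mathfrak L$ has a transition density $\Gamma$, and
\[
c\,\gamma_c(s-t,y-x)\le\Gamma(t,x;s,y)\le C\gamma_C(s-t,y-x),\qquad 0<s-t\le4.
\]
\end{lemma}

\begin{proof}
Write $\theta=s-t$. Let $\tilde\Gamma(t,x;s,y)$ be the centred Gaussian density with covariance $\theta a(s,y)$, evaluated at $y-x$. Applying $\A$ in $(t,x)$ gives
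\[
H:=\A\tilde\Gamma=\tfrac12\Tr[(a(t,x)-a(s,y))D^2\tilde\Gamma]+\mathsf b\cdot D\tilde\Gamma .
\]
By concavity, $\varpi(\sqrt\theta+|y-x|)\le\varpi(\sqrt\theta)(1+|y-x|/\sqrt\theta)$. Hence, for a suitable $\beta$ and $\theta\le1$, we have $\tilde\Gamma\le C\gamma_\beta$ and $|H|\le C\theta^{-1}\varpi(\sqrt\theta)\gamma_\beta$.

For $\nu\in C_c(\R^k)$, the function $\int\tilde\Gamma(t,x;s,y)\nu(y)dy$ tends uniformly to $\nu(x)$ as $t\uparrow s$. It\^o's formula therefore gives
\[
\E_{t,x}\nu(X_s)=\int\tilde\Gamma(t,x;s,y)\nu(y)dy+\int_t^s\E_{t,x}\int H(s',X_{s'};s,y)\nu(y)dy\,ds',
\]
and this extends to bounded Borel $\nu$. Let $e(\theta):=\int_0^\theta\varpi(\sqrt v)dv/v$, and iterate the identity. The $n$-th term has a kernel bounded by $C(Ce(\theta))^n\gamma_\beta$, and the remainder is at most $(Ce(\theta))^n\|\nu\|_\infty$. So for small $\theta$ the density exists and $|\Gamma-\tilde\Gamma|\le Ce(\theta)\gamma_\beta$.

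For small $\theta$ this gives the upper bound, and also $\Gamma\ge c\theta^{-k/2}$ when $|y-x|\le\sqrt\theta$. The Chapman--Kolmogorov equation extends the upper bound to $\theta\le4$. It gives the lower bound by the usual chain of $O(1+|y-x|^2/\theta)$ balls.
\end{proof}

For a bounded Borel function $\nu\ge0$ with bounded support in $\R^{1+k}$, define the energy $\mathcal E_\beta(\nu):=\iint\gamma_\beta(\xi'-\xi)\nu(\xi)\nu(\xi')d\xi d\xi'$. For a bounded open set $O$, put
\[
\capa(O):=\sup\Big\{\Big(\int\nu\Big)^2\Big/\mathcal E_1(\nu):\ \nu=0\text{ outside }O,\ \int\nu>0\Big\},\qquad\capa(\emptyset):=0 .
\]

\begin{lemma}\label{lem:cap}
Let $\A\in\mathfrak L$ and $\xi=(t,x)$. Let $O\subset(t,t+4)\times\R^k$ be bounded and open, and suppose that $0<\Gamma_-\le\Gamma(\xi;\cdot)\le\Gamma_+$ on $O$. Then
\[
c\,\frac{\Gamma_-^2}{\Gamma_+}\capa(O)\le\PP_\xi\big((s,X_s)\in O\text{ for some }s\big)\le C\,\Gamma_+\capa(O).
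\]
\end{lemma}

\begin{proof}
We first compare the energies. Replace $\gamma_\beta$ by $e^{-\epsilon\theta}\gamma_\beta$. By Plancherel's formula, the energy becomes a fixed multiple of
\[
\int|\hat\nu(v,\zeta)|^2\frac{A_\beta}{A_\beta^2+v^2}\,dv\,d\zeta,\qquad A_\beta:=\epsilon+\tfrac\beta2|\zeta|^2 .
\]
Passing from $\beta$ to $1$ changes the integrand by a factor at most $\beta\vee\beta^{-1}$. Letting $\epsilon\downarrow0$, we see that $\mathcal E_\beta$ and $\mathcal E_1$ are comparable. By Lemma \ref{lem:gauss}, they are also comparable to $\mathcal E(\nu):=\iint\Gamma(\xi_1;\xi_2)\nu(\xi_1)\nu(\xi_2)d\xi_1d\xi_2$ when $\nu$ vanishes outside $O$.

For such $\nu$, let $S:=\int\nu(s,X_s)ds$. Then $\E_\xi S\ge\Gamma_-\int\nu$ and $\E_\xi S^2\le2\Gamma_+\mathcal E(\nu)$. The lower bound follows from $\PP_\xi(S>0)\ge(\E_\xi S)^2/\E_\xi S^2$.

For the upper bound, let $J_s:=n\int_t^s\one_O(s',X_{s'})ds'$, and define $\nu_n$ by
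\[
\int\varphi\,\nu_n=\E_\xi\int_t^\infty\varphi(s,X_s)e^{-J_s}dJ_s .
\]
Then $0\le\nu_n\le n\Gamma_+\one_O$. Since $O$ is open, $\int\nu_n=1-\E_\xi e^{-J_\infty}$ tends to the hitting probability of $O$. By the Markov property,
\[
\mathcal E(\nu_n)=\E_\xi\int_t^\infty\Big(\int_s^\infty\nu_n(s',X_{s'})ds'\Big)e^{-J_s}dJ_s\le\E_\xi\int_t^\infty\nu_n(s',X_{s'})ds'\le\Gamma_+\int\nu_n .
\]
Therefore $(\int\nu_n)^2\le C\capa(O)\,\Gamma_+\int\nu_n$, and we let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hess}]
We may assume that the starting point is $(0,x_0)$. Lemma \ref{lem:gauss} and H\"older's inequality on each cube give, for $r\le1$ and Borel $V\ge0$,
\begin{equation}\label{occ}
\E'_{s,x}\int_s^{s+r^2}V(s',X_{s'})ds'\le Cr^2\sum_{z\in r\Z^k}e^{-c|x-z|^2/r^2}\|V\|_{Q_r(s,z)} .
\end{equation}

\noindent\textbf{Step 1: Removal of the right-hand side.}
Let $\phi(t,x):=-\E_{t,x}\int_t^3(\one_\OO\A u)(s,X_s)ds$. By (F1), $\A(u-\phi)=0$ in $\OO\cap\{t<3\}$, and the $W^{1,2}_p$ norm of $\phi$ on unit cylinders of $[0,2]\times\R^k$ is at most $C$. By the Sobolev embedding, $\phi$ has modulus $C\varpi$ there. By \eqref{occ} with $r=\sqrt\delta$,
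\[
\E'\int_0^\delta(1+\DD\phi)(s,X_s)ds\le C\delta^{3/4}\le C\int_0^{\sqrt\delta}\frac{\varpi(r)}{r}dr .
\]
Only the values of $u$ for $0\le t\le2$ are used below. We may thus assume that $\A u=0$ in $\OO$ and that $u$ has modulus $C\varpi$.

Let $F$ be the open $\epsilon$-neighbourhood of the complement of $\OO$, and let $\tau_F$ be the entrance time of $(s,X_s)$ in $F$. As $\epsilon\downarrow0$ we have $\tau_F\uparrow\tau$. It is therefore enough to prove the estimate for $\tau_F$, with constants independent of $\epsilon$.

\medskip\noindent\textbf{Step 2: Decomposition into scales.}
Let $r_n:=2^{-n}\sqrt\delta$ for $n\ge0$. For $0\le l<4^n$ and $t\in[lr_n^2,(l+1)r_n^2)$, put
\[
u_n(t,x):=\E_{t,x}\,u\big((l+2)r_n^2,X_{(l+2)r_n^2}\big).
\]
By Jensen's inequality, $|u_n-u|\le C\varpi(r_n)$. The formula for $u_0$ defines a solution of $\A u_0=0$ for $t<2\delta$, whose oscillation on each $Q^*_{r_0}(0,z)$ is at most $C\varpi(r_0)$. By (F1) and \eqref{occ},
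\begin{equation}\label{top}
\E'\int_0^\delta\DD u_0(s,X_s)ds\le C\varpi(r_0).
\end{equation}

Now fix $n\ge1$ and $l$, and write $r=r_n$. For $t\in[lr^2,(l+1)r^2)$, the difference $u_n-u_{n-1}$ equals
\[
w(t,x):=\E_{t,x}\big[u(t_1,X_{t_1})-u(t_2,X_{t_2})\big],
\]
where $t_1=(l+2)r^2$, and $t_2\in[(l+5)r^2,(l+8)r^2]$ depends only on $n$ and $l$. This formula defines a solution of $\A w=0$ for all $t<t_1$. Let $\theta$ be the first time $s\ge t_1$ at which $(s,X_s)\notin\OO$. The process $u(s,X_s)$ is a bounded martingale between $t_1$ and $\theta\wedge t_2$. Hence, by the strong Markov property and Jensen's inequality,
\begin{equation}\label{whit}
|w(t,x)|=\Big|\E_{t,x}\big[\one_{\{\theta\le t_2\}}\big(u(\theta,X_\theta)-u(t_2,X_{t_2})\big)\big]\Big|\le C\varpi(r)\,\PP_{t,x}(\theta\le t_2).
\end{equation}
On the cylinders $Q_r^*(lr^2,z)$ that meet a given compact subset of $\OO$, this probability tends to $0$ faster than any power of $r$. By (F1), the series $\sum_n\DD(u_n-u_{n-1})$ is thus locally integrable in $\OO\cap\{0<t<\delta\}$. Since $u_n\to u$ uniformly,
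\begin{equation}\label{series}
\DD u\le\DD u_0+\sum_{n\ge1}\DD(u_n-u_{n-1})\quad\text{a.e.\ in }\OO\cap\{0<t<\delta\}.
\end{equation}

For $z\in r\Z^k$, put
\[
O_{l,z}:=F\cap\Big(\big((l+\tfrac74)r^2,(l+9)r^2\big)\times\big(z+(-r,r)^k\big)\Big),\qquad\kappa_{l,z}:=r^{-k}\capa(O_{l,z}).
\]
The lower bound of Lemma \ref{lem:cap}, applied at $(lr^2,z)$, shows that $\kappa_{l,z}\le C$. If $\theta\le t_2$, the path meets one of the sets $O_{l,z}$. So \eqref{whit} and Lemmas \ref{lem:gauss} and \ref{lem:cap} give
\[
|w(t,x)|\le C\varpi(r)\sum_z\kappa_{l,z}e^{-c|x-z|^2/r^2},\qquad lr^2\le t\le(l+\tfrac32)r^2 .
\]
We insert this bound in (F1), use the Markov property at time $lr^2$ together with \eqref{occ}, and sum over $l$. This yields
\begin{equation}\label{scale}
\E'\int_0^{\tau_F\wedge\delta}\DD(u_n-u_{n-1})(s,X_s)ds\le C\varpi(r_n)\,\Sigma_n,
\end{equation}
where
\[
\Sigma_n:=\sum_{0\le l<4^n}\ \sum_{z\in r\Z^k}\kappa_{l,z}\,\E'\big[\one_{\{\tau_F\ge lr^2\}}e^{-c|X_{lr^2}-z|^2/r^2}\big].
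\]

\noindent\textbf{Step 3: $\Sigma_n\le C$.}
Each term of $\Sigma_n$ resembles the probability that the path is stopped near $(lr^2,z)$. It can be much larger than this probability, because the Gaussian upper and lower bounds have different variances. To overcome this, we go back along the path to a time at which it is at a typical distance from $z$.

Set $X_s:=x_0$ for $s<0$, and let $R\ge1$ be a constant to be chosen. For fixed $l$ and $z$, define
\[
s_j:=(l+1-4^j)r^2,\qquad E_j:=\{|X_{s_j}-z|\le R2^jr\},\qquad j\ge0 .
\]
Let $J$ be the smallest $j$ for which $E_j$ occurs. It is finite, since the path is constant for negative times. On $\{J=j\}$, the triangle inequality gives
\[
Rj\le\sum_{0\le i<j}\frac{|X_{s_i}-z|}{2^ir}\le\frac{2|X_{s_0}-z|}r+\sum_{1\le i<j}\Delta_i,\qquad\Delta_i:=\frac{2|X_{s_{i-1}}-X_{s_i}|}{2^ir}.
\]
Since $e^{2v-cv^2}$ is bounded, it follows that
\[
\one_{\{J=j\}}e^{-c|X_{s_0}-z|^2/r^2}\le Ce^{-Rj}\,\one_{E_j}\prod_{1\le i<j}e^{\Delta_i}.
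\]
The intervals $[s_i,s_{i-1}]$ do not overlap and lie after $s_j$. The part of $[s_i,s_{i-1}]$ in $[0,\infty)$ has length at most $\min(4^ir^2,1)$. As the coefficients are bounded, the conditional expectation of $e^{\Delta_i}$ given the path up to $s_i$ is at most a constant $C_0$, which does not depend on $R$. Successive conditioning gives
\begin{equation}\label{sigma}
\Sigma_n\le C\sum_{j\ge0}(C_0e^{-R})^j\sum_{l,z}\kappa_{l,z}\,\PP'(\tau_F\ge s_j,\ E_j).
\end{equation}

Fix $j$. For a given $l$ and a given path, $E_j$ occurs for at most $C_R2^{kj}$ values of $z$. There are fewer than $4^j$ values of $l$ with $s_j<0$. Together they contribute at most $C_R4^j2^{kj}$ to the inner sum.

Suppose now that $s_j\ge0$. On $E_j$, the density of the $\A'$-diffusion started at $(s_j,X_{s_j})$ lies between $c_R(2^jr)^{-k}$ and $C(2^jr)^{-k}$ on $O_{l,z}$. By Lemma \ref{lem:cap}, this diffusion meets $O_{l,z}\subset F$ with probability at least $c_R2^{-kj}\kappa_{l,z}$. Hence
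\[
\kappa_{l,z}\,\PP'(\tau_F\ge s_j,\ E_j)\le C_R2^{kj}\,\PP'\big(s_j\le\tau_F\le(l+9)r^2,\ E_j\big).
\]
For a given path, $s_j\le\tau_F\le(l+9)r^2$ holds for at most $4^j+9$ values of $l$. The inner sum in \eqref{sigma} is therefore at most $C_R4^{(k+1)j}$. We choose $R$ such that $C_0e^{-R}4^{k+1}\le\frac12$, and obtain $\Sigma_n\le C$.

Finally, \eqref{top}, \eqref{series} and \eqref{scale} give
\[
\E'\int_0^{\tau_F\wedge\delta}\DD u(s,X_s)ds\le C\sum_{n\ge0}\varpi(r_n)\le C\int_0^{\sqrt\delta}\frac{\varpi(r)}rdr .\qedhere
\]
\end{proof}

\section{The main result: existence and uniqueness of the viscosity solution}

To apply Proposition \ref{prop:hess}, we need a modulus of continuity for the solutions. It must not depend on the regularity of the coefficients, since these involve the solution.

\begin{proposition}\label{prop:mod}
Assume (H3) and (H4). Let $a(t,x)$ be continuous with $\Lambda^{-1}I\le a\le\Lambda^2I$. Let $H_i(t,x,q)$ be continuous with $|H_i(t,x,q)|\le\lambda(t)+L|q|$, where $\lambda$ is bounded and non-increasing. Let $u$ be a viscosity solution of
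\begin{equation}\label{frozen}
\min\Big\{u^i-\max_{j\ne i}(u^j-g_{ij})\ ;\ -\partial_tu^i-\tfrac12\Tr[aD^2u^i]-H_i(t,x,Du^i)\Big\}=0,\qquad u(T,\cdot)=h .
\end{equation}
Then $|u(t,x)|\le\Lambda+\int_t^T\lambda(s)ds$, and $u$ has the modulus
\begin{equation}\label{varpi}
\varpi(r)=C\big(r^\beta+\omega(r^{1/4})\big).
\end{equation}
Here $C\ge1$ and $\beta\in(0,\frac12]$ depend only on $k,m,T,\Lambda,\lambda(0)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Scalar inequalities.} Each $u^i$ satisfies, in the viscosity sense,
\begin{equation}\label{super}
-\partial_tu^i-\tfrac12\Tr[aD^2u^i]+L|Du^i|\ge-\lambda .
\end{equation}
As is usual for cooperative systems (see \cite{BS}), we obtain a subsolution by taking a maximum. Let $(c_i)$ be constants such that $c_i\ge c_j-g_{ij}$ on a cylinder $Q$, for all $i\ne j$. We claim that $W:=\max_i(u^i-c_i)$ satisfies
\begin{equation}\label{sub}
-\partial_tW-\tfrac12\Tr[aD^2W]-L|DW|\le\lambda\quad\text{in }Q .
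\end{equation}
Suppose that, at a given point, the index $i$ attains the maximum and $u^i=u^j-g_{ij}$. Then $u^j-c_j\ge u^i-c_i$, so $j$ attains it too. Since no loop is free, some maximizing index is strictly above its obstacle. A test function for $W$ is a test function for this component, and \eqref{sub} follows.

Taking $c_i=0$, we get the bound on $|u|$ from \eqref{super}, \eqref{sub} and the maximum principle.

\medskip\noindent\textbf{Step 2: Choice of the constants.}
Let $Q$ have diameter at most $3r$, and put $\underline g_{ij}:=\inf_Qg_{ij}\ge0$. Let $\mu\in\R^m$ satisfy $\mu_i\ge\mu_j-\sup_Qg_{ij}$ for all $i\neq j$. Define
\[
c_i:=\max\big(\mu_{i_l}-\underline g_{i_0i_1}-\dots-\underline g_{i_{l-1}i_l}\big),
\]
where the maximum is over all chains $i=i_0,\dots,i_l$ with $l\ge0$. Chains without repetition suffice. Hence $c_i\ge c_j-g_{ij}$ on $Q$, and $\mu_i\le c_i\le\mu_i+3m\,\omega(r)$.

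\medskip\noindent\textbf{Step 3: Decay of the oscillation.}
Let $\mathcal Q_r\subset[0,T)\times\R^k$ be as in (F3). Put
\[
O(r):=\sum_i\osc_{\mathcal Q_r}u^i,\qquad A:=\tfrac12\max_i\osc_{\mathcal Q_r}u^i,\qquad\mu_i:=\inf_{\mathcal Q_r}u^i .
\]
Step 2 applies to $\mu$ and provides constants $c_i$. The corresponding function $W$ satisfies $W\le2A$ on $\mathcal Q_r$.

Suppose first that, for some $i$, $u^i-\mu_i\ge A$ on a fraction $1/(2m)$ of $\mathcal Q^+_r$. Then (F3) gives $u^i\ge\mu_i+cA-Cr^2$ on $\mathcal Q_{r/2}$.

Otherwise $2A-W\ge A$ on half of $\mathcal Q_r^+$. Applying (F3) to $2A-W$, we get
\[
u^i\le\mu_i+(2-c)A+C\omega(r)+Cr^2\quad\text{on }\mathcal Q_{r/2}
\]
for all $i$, and in particular for the component whose oscillation is $2A$.

In both cases one term of $O$ decreases by at least $cA-C\omega(r)-Cr^2$. Since $A\ge O(r)/(2m)$, we obtain, with a new constant $c$,
\begin{equation}\label{decay}
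O(r/2)\le(1-c)\,O(r)+C\omega(r)+Cr^2 .
\end{equation}

\noindent\textbf{Step 4: The terminal time and the conclusion.}
Let $r\le1$. Apply Step 2 on $Q=[(T-r^2)^+,T]\times\bar B(x_0,r)$ with $\mu=h(x_0)$. For $C_1$ large, $|x-x_0|^2+C_1(T-t)$ is a strict supersolution of \eqref{sub} on $Q$. We compare $W$ and $\mu_i-u^i$ with $\omega(r)$ plus $Cr^{-2}$ times this function. This gives
\begin{equation}\label{terminal}
|u(t,x)-h(x_0)|\le C\omega(r)+Cr^{-2}\big(|x-x_0|^2+T-t\big)\quad\text{on }Q .
\end{equation}
Consider two points at a small distance $\varrho$, and let $(t,x)$ be the earlier one. If $T-t\le\varrho$, use \eqref{terminal} with $x_0=x$ and $r=\varrho^{1/4}$. Otherwise, iterate \eqref{decay} from the radius $\sqrt\varrho$ down to the radius $2\varrho$. In both cases the two values of $u$ differ by at most $C(\varrho^\beta+\omega(\varrho^{1/4}))$. Larger distances are covered by the bound on $|u|$.
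\end{proof}

A viscosity solution of \eqref{pde} solves \eqref{frozen} with $a=(\sigma\sigma^\top)(t,x,u)$ and $H_i=G_i(t,x,u,\cdot)$. We can take $\lambda(t)=\Lambda(1+\sup_{[t,T]\times\R^k}|u|)$. Gronwall's lemma then gives
\[
|u(t,x)|\le\bar y(t):=(1+\Lambda)e^{\Lambda(T-t)}-1 .
\]
So all the solutions of \eqref{pde} have a common modulus of the form \eqref{varpi}. It is a Dini modulus if $\omega$ is.

\begin{theorem}\label{thm:exist}
Under (H1)--(H4), system \eqref{pde} has a viscosity solution.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the set of continuous functions $w:[0,T]\times\R^k\to\R^m$ with $|w(t,x)|\le\bar y(t)$, equipped with local uniform convergence. Fix $n\ge1$. For $w\in\mathcal K$, let $a^w_n$ be the mollification in $x$, at scale $1/n$, of $(\sigma\sigma^\top)(t,x,w(t,x))$. Let $\pi_n$ be the projection on the ball of radius $n$. Consider \eqref{frozen} with
\[
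a=a_n^w,\qquad H_i(t,x,q)=G_i(t,x,w(t,x),\pi_nq).
\]
The matrix $(a_n^w)^{1/2}$ is Lipschitz in $x$ and uniformly invertible. Thanks to the truncation, $H_i$ satisfies (H2), with another constant, as a function of $z=(a_n^w)^{1/2}q$. By Theorem \ref{thm:frozen}, this system has a unique solution $\Theta_n(w)$.

We apply Proposition \ref{prop:mod} with $\lambda=\Lambda(1+\bar y)$. It shows that $\Theta_n$ maps $\mathcal K$ into a compact subset of $\mathcal K$ which does not depend on $n$. The stability of viscosity solutions and the uniqueness in Theorem \ref{thm:frozen} imply that $\Theta_n$ is continuous. By the Schauder--Tychonoff theorem it has a fixed point $u_n$.

A subsequence of $(u_n)$ converges to some $u\in\mathcal K$. Along it, the coefficients converge locally uniformly to $(\sigma\sigma^\top)(t,x,u)$ and $G_i(t,x,u,q)$. By stability, $u$ solves \eqref{pde}.
\end{proof}

We come to the main result.

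\begin{theorem}\label{thm:main}
Under (H1)--(H5), system \eqref{pde} has exactly one viscosity solution $u$. Moreover, let $\bar u$ be the solution for other data $(\bar b,\bar\sigma,\bar f,\bar g,\bar h)$ that satisfy (H1)--(H5) with the same $\Lambda$ and $\omega$. Then
\begin{equation}\label{stab}
\|u-\bar u\|_\infty\le C\varepsilon,\qquad\varepsilon:=\|b-\bar b\|_\infty+\|\sigma-\bar\sigma\|_\infty+\|f-\bar f\|_\infty+\|g-\bar g\|_\infty+\|h-\bar h\|_\infty,
\end{equation}
where $C$ depends only on $k,d,m,T,\Lambda,\omega$.
\end{theorem}

\begin{proof}
It is enough to prove \eqref{stab} for arbitrary viscosity solutions $u$ and $\bar u$. Fix $0\le t_0<t_1\le T$ with $t_1-t_0\le\delta\le1$, and put
\[
M:=\sup_{[t_0,t_1]\times\R^k}|u-\bar u|,\qquad M_1:=\sup_{\R^k}|u-\bar u|(t_1,\cdot).
\]
We extend all functions of $(t,x)$ so that they are constant in time for $t\le0$ and for $t\ge T$. By Proposition \ref{prop:mod}, the functions $u$, $a:=(\sigma\sigma^\top)(t,x,u)$ and $\bar a:=(\bar\sigma\bar\sigma^\top)(t,x,\bar u)$ have a common Dini modulus $\varpi$. Let $\A':=\partial_t+\frac12\Tr[\bar aD^2]$.

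\medskip\noindent\textbf{Step 1: A barrier in the continuation region.}
Fix $i$, and let
\[
\OO:=\Big\{(t,x):\ t_0<t<t_1,\ u^i>\max_{j\ne i}(u^j-g_{ij})\Big\}.
\]
By (F2), $u^i\in W^{1,2}_{p,\rm loc}(\OO)$ and its equation holds a.e.\ in $\OO$. By \eqref{G}, it follows that
\begin{equation}\label{err}
-\A'u^i-\bar G_i(t,x,\bar u,Du^i)\le C_1(M+\varepsilon)V\quad\text{a.e.\ in }\OO,\qquad V:=1+\DD u^i .
\end{equation}
We can also write $G_i(t,x,u,Du^i)=G_i(t,x,u,0)+\mathsf b\cdot Du^i$ in $\OO$, with $\mathsf b$ Borel and $|\mathsf b|\le L$. So $u^i$ satisfies the hypotheses of Proposition \ref{prop:hess}, and
\[
\psi_0(t,x):=\E'_{t,x}\int_t^\tau V(s,X_s)ds\le\eta:=\eta(\delta)\quad\text{in }\OO .
\]
By the strong Markov property and (F1), $\psi_0\in W^{1,2}_{p,\rm loc}(\OO)$ and $-\A'\psi_0=V$. Put
\[
\psi:=2\psi_0-\frac{\psi_0^2}{2\eta}+2\Lambda L^2\eta\,(t_1-t).
\]
Then $0\le\psi\le C\eta$ and $|D\psi|\le2|D\psi_0|$. Moreover,
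\begin{equation}\label{psi}
-\A'\psi\ge V+\frac{|D\psi_0|^2}{2\eta\Lambda}+2\Lambda L^2\eta\ge V+L|D\psi|\quad\text{a.e.\ in }\OO .
\end{equation}

\noindent\textbf{Step 2: Comparison for one mode.}
Let $\rho\le1$ and $x_*\in\R^k$. Let $S$ be the supremum of $(u^i-\bar u^i)^+$ over those points of $[t_0,t_1]\times\bar B(x_*,\rho)$ at which $u^i$ equals its obstacle, with $S=0$ if there are none. We claim that
\begin{equation}\label{one}
(u^i-\bar u^i)(t,x_*)\le S+e\ \text{ for }t\in[t_0,t_1],\qquad e:=M_1+C(M+\varepsilon)\eta(\delta)+CM\delta\rho^{-2}.
\end{equation}
Choose $C_2$ such that $\ell:=\rho^{-2}(|x-x_*|^2+C_2(t_1-t))$ satisfies $-\A'\ell\ge L|D\ell|$ for $|x-x_*|\le\rho$. For $\epsilon>0$, consider on the bounded open set $\OO':=\OO\cap\{|x-x_*|<\rho\}$ the function
\[
\varphi:=u^i-C_1(M+\varepsilon)\psi-M\ell-\frac\epsilon{t-t_0}.
\]
By \eqref{err} and \eqref{psi}, $-\A'\varphi-\bar G_i(t,x,\bar u,D\varphi)\le-\epsilon$ a.e. The function $\bar u^i$ is a supersolution of the same equation everywhere. So by (F2), $\varphi-\bar u^i$ has no local maximum in $\OO'$. At each boundary point of $\OO'$, its upper limit is at most $\max(S,M_1)$. Hence $\varphi-\bar u^i\le\max(S,M_1)$ in $\OO'$.

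Letting $\epsilon\downarrow0$ gives \eqref{one} when $(t,x_*)\in\OO$. At the other points with $t_0<t<t_1$ it holds by the definition of $S$. At $t_0$ and $t_1$ it follows by continuity.

\medskip\noindent\textbf{Step 3: The contacts contain no cycle locally.}
Choose $\rho$, depending only on $m,\Lambda,\omega,\varpi$, such that each function $u^i-u^j+g_{ij}$ oscillates by less than $1/(m\Lambda)$ on sets of diameter at most $3m\rho$. Take $\delta\le\rho^2$ and fix $x_0$. Write $i\to j$ if $u^i=u^j-g_{ij}$ somewhere in $[t_0,t_1]\times\bar B(x_0,m\rho)$.

This graph has no cycle. Indeed, summing the functions $u^i-u^j+g_{ij}$ along a cycle would give a loop whose cost at $(t_0,x_0)$ is less than $1/\Lambda$. Let $n(i)\le m-1$ be the length of the longest chain that starts from $i$. At a point where $u^i=u^j-g_{ij}$, the inequality $\bar u^i\ge\bar u^j-\bar g_{ij}$ gives
\[
u^i-\bar u^i\le u^j-\bar u^j+\varepsilon .
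\]
By \eqref{one} and induction on $n(i)$, we obtain
\[
u^i-\bar u^i\le(n(i)+1)(e+\varepsilon)\quad\text{on }[t_0,t_1]\times\bar B\big(x_0,(m-1-n(i))\rho\big).
\]
The point $x_0$ is arbitrary, and the roles of $u$ and $\bar u$ can be exchanged. Thus $M\le m(e+\varepsilon)$.

Since $\eta(\delta)\to0$, we can fix $\delta$ such that $mC(\eta(\delta)+\delta\rho^{-2})\le\frac12$. Then $M\le2mM_1+C\varepsilon$. Starting from $t_1=T$, where $M_1\le\varepsilon$, we reach \eqref{stab} in $\lceil T/\delta\rceil$ steps.
\end{proof}

\section{Connection with coupled forward-backward systems with oblique reflection}

Estimate \eqref{stab} contains a gradient bound. As in \cite{De}, such a bound allows us to treat \eqref{fb} on successive short intervals.

\begin{theorem}\label{thm:fb}
Assume (H1)--(H6). Then the viscosity solution $u$ of \eqref{pde} is Lipschitz in $x$. For every $(t,x)$, system \eqref{fb} has exactly one solution, and it satisfies $Y_s=u(s,X_s)$.
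\end{theorem}

\begin{proof}
The function $u(\cdot,\cdot+x')$ solves the system with translated data. So \eqref{stab} and (H6) show that $u$ is Lipschitz in $x$. Now substitute $u(t,x)$ for $y$ in $b$, $\sigma$ and $f$. The resulting system falls under Theorem \ref{thm:frozen}, and $u$ is its viscosity solution. This gives a solution of \eqref{fb} with $Y=u(\cdot,X)$. By conditioning, the same holds for an $\F_s$-measurable initial value at time $s$.

We turn to uniqueness. Call a probability $\Q$ \emph{admissible} if it is a Girsanov transform of $\PP$ with drift bounded by $\Lambda$. We write $\E_s$ for the conditional expectation given $\F_s$.

\medskip\noindent\textbf{Step 1: The number of switches.}
Let $(X,Y,Z,K)$ be any solution. Start from mode $\alpha_0=i$ at time $\theta_0=s$. Let $\theta_{n+1}\ge\theta_n$ be the first time at which $Y^{\alpha_n}$ equals its obstacle, or $T$ if there is none. Let $\alpha_{n+1}$ be the smallest index that realizes this obstacle. Denote by $\alpha(r)$ the current mode, by $N$ the number of switches strictly before $T$, and by $A$ their total cost.

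We have $N<\infty$ a.s. Otherwise some loop would be run infinitely often, and by continuity its cost at time $\lim\theta_n$ would vanish. The process $K^{\alpha_n}$ is constant on $[\theta_n,\theta_{n+1}]$. After linearizing $f$ in $z$, we thus find an admissible $\Q$ such that
\begin{equation}\label{rep}
Y^i_s=\E^\Q_s\Big[h_{\alpha_N}(X_T)+\int_s^Tf_{\alpha(r)}(r,X_r,Y_r,0)dr-A\Big].
\end{equation}
The analogous identity holds at each $\theta_n$, with the same $\Q$. Never switching gives a similar lower bound for $Y_s^i$, with $A=0$.

It follows that $|Y|\le\bar Y$, where $\bar Y$ solves the scalar BSDE with terminal value $\Lambda$ and driver $\Lambda(1+|Y_r|+|z|)$. This driver is at most $\Lambda(1+\bar Y_r+|z|)$. The comparison theorem therefore gives $|Y_s|\le\bar Y_s\le\bar y(s)$.

By \eqref{rep}, the conditional $\Q$-expectation of the costs paid after the $n$-th switch is then bounded, uniformly in $n$. Each single cost is at most $\Lambda$. By the energy inequalities for increasing processes, all the conditional moments of $A$ under $\Q$ are bounded. By H\"older's inequality, the same is true under $\PP$.

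Choose $\rho>0$ with $m\,\omega(\rho)\le1/(2\Lambda)$. Any $m$ consecutive switches contain a loop. They cost at least $1/(2\Lambda)$, unless $(r,X_r)$ oscillates by more than $\rho$ while they take place. The number of non-overlapping intervals with such an oscillation has bounded conditional moments, because the $\frac13$-H\"older seminorm of $X$ does. Hence
\begin{equation}\label{N}
\E_s[N^4]\le C .
\end{equation}

\noindent\textbf{Step 2: Identification of the solution.}
Let $(X',Y',Z',K')$ be any solution of \eqref{fb}. Suppose that $Y'_{t_1}=u(t_1,X'_{t_1})$, as is the case for $t_1=T$. For $\delta\le1$, put
\[
M:=\esssup\ \sup_{t\vee(t_1-\delta)\le s\le t_1}|Y'_s-u(s,X'_s)|<\infty .
\]
Fix $s$ in this interval. Let $(X,Y,Z,K)$ be the solution with $Y=u(\cdot,X)$ that starts from $X'_s$ at time $s$. Put $\Delta:=\sup_{s\le r\le t_1}|X_r-X'_r|$. We have $|Y_r-Y'_r|\le M+C|X_r-X'_r|$ on $[s,t_1]$. So the Burkholder and Gronwall inequalities give $\E_s\Delta^4\le C\delta^2M^4$.

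We follow the strategy of Step 1 for $Y$ up to time $t_1$. Between switches, $dK^{\alpha}=0\le dK'^{\alpha}$. At a switch from $j$ to $j'$, we have $Y^j-Y'^j\le Y^{j'}-Y'^{j'}+C\Delta$. At time $t_1$, $|Y-Y'|\le C\Delta$. Linearizing the difference of the drivers in $z$, we get an admissible $\Q$ such that
\[
Y^i_s-Y'^i_s\le C\,\E_s^\Q[(1+N)\Delta]+C\delta M\le C\sqrt\delta\,M .
\]
The last inequality uses \eqref{N} and H\"older's inequality. The strategy of $Y'$ gives the same bound for $Y'^i_s-Y^i_s$. As $Y_s=u(s,X'_s)$, we conclude that $M\le C\sqrt\delta M$. So $M=0$ for a small $\delta$ that does not depend on $t_1$.

By backward induction, $Y'=u(\cdot,X')$ on $[t,T]$. Then $X'$ solves an SDE with Lipschitz coefficients, which determines $X'$ and $Y'$. The decomposition of the semimartingale $Y'$ determines $Z'$ and $K'$.
\end{proof}

\section{Non-uniqueness for continuous switching costs}

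For $\gamma>0$, let $\omega_\gamma$ be a modulus which equals $|\log r|^{-\gamma}$ near $0$. Fix $\zeta\in C_c^\infty(\R)$ with $|\zeta|\le\frac12$ and $\zeta(v)=v$ on $[0,\frac14]$.

\begin{theorem}\label{thm:counter}
Let $m=k=d=3$, $T=2$, $b=0$, $f=(0,-1,0)$, $h=(2,0,4)$ and
\[
\sigma(y)=\sqrt2\,\operatorname{diag}\big(\sqrt{1+\zeta(y_2)},\,1,\,1\big).
\]
There are costs $g_{ij}$ with values in $[1,4]$ such that (H1)--(H4) hold with $\omega=C\omega_1$, and such that \eqref{pde} has two different viscosity solutions. For some $(t,x)$, system \eqref{fb} has two different solutions as well.
\end{theorem}

The first mode will meet its obstacle on many small balls, arranged with the critical density of \cite{CM}. Around each ball, the Hessian of a superharmonic function $W$ accumulates over a logarithmic number of scales. A small change of volatility then raises the first component by more than its own size, and the second mode passes this increase back to the volatility.

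\begin{proof}
\textbf{Step 1: Reduction to one inequality.}
We will construct two functions. The first, $W:\R^3\to[0,1]$, is superharmonic and has modulus $C\omega_1$. The second, $\phi(t,x)\ge0$, is $C^2$ in $x$, vanishes for $t\ge1$, is not identically zero, and satisfies
\begin{equation}\label{small}
\phi,\ |D\phi|,\ |D^2\phi|\le\tfrac1{10},\qquad|\phi(t,x)-\phi(t',x)|\le\tfrac1{10}|t-t'| .
\end{equation}
Let $X$ be the diffusion with generator $\Delta+\phi\,\partial_{11}$, and put
\[
V(t,x):=\min(1,2-t)\,W(x),\qquad U(t,x):=\sup_{t\le\theta\le2}\E_{t,x}V(\theta,X_\theta),
\]
where $\theta$ runs over stopping times. Then $0\le V\le U\le1$, and $-\partial_tV-\Delta V\ge0$ in the viscosity sense. By \cite[Theorem 8.5]{EKPPQ}, $U$ is a viscosity solution of
\[
\min\{U-V\ ;\ -\partial_tU-\Delta U-\phi\,\partial_{11}U\}=0,\qquad U(2,\cdot)=0 .
\]
The coefficients of $X$ are bounded and Lipschitz. With the convention $X^{t,x}_s=x$ for $s\le t$, we thus have $\E\sup_s|X_s^{t,x}-X_s^{t',x'}|\le C(|x-x'|+|t-t'|^{1/2})$. By Jensen's inequality, $U$ has modulus $C\omega_1$. The construction will ensure that
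\begin{equation}\label{goal}
U\ge V+\phi .
\end{equation}

Given this, put $g_{13}:=2-V$ and $g_{21}:=2+U-\phi$, and let the four other costs equal $4$. Conditions (H1)--(H4) hold. We claim that both
\[
u:=(2+U,\ \phi,\ 4)\qquad\text{and}\qquad v:=(2+V,\ 0,\ 4)
\]
solve \eqref{pde}. Note that $\mathcal L^u=\Delta+\phi\,\partial_{11}$ and $\mathcal L^v=\Delta$.
\begin{itemize}
\item In both cases, the third component is constant and lies above its obstacle.
\item In both cases, the obstacle of the first component is $2+V$. The first equation follows from the properties of $U$ and $V$ listed above.
\item The obstacle of $u^2$ is $\max(\phi,0)=\phi$. By \eqref{goal}, the obstacle of $v^2$ is $\max(V-U+\phi,0)=0$. So both second components equal their obstacles. They are supersolutions, because $f_2=-1$ and \eqref{small} holds.
\end{itemize}
Finally, $\sigma(u(t,x))$ and $\sigma(v(t,x))$ are Lipschitz in $x$. By Theorem \ref{thm:frozen}, each of $u$ and $v$ yields a solution of \eqref{fb}. These two solutions differ whenever $\phi(t,x)>0$.

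\medskip\noindent\textbf{Step 2: The function $W$.}
We will choose, in this order, a small $\kappa\in(0,1)$, a large $A$, and a large integer $n_0$. In Steps 2 and 3, the constants $c,C$ do not depend on them, and $n_0$ is taken large enough for the estimates stated. For $n\ge n_0$, put
\[
R_n:=4^{-n},\qquad N_n:=2^{2^n},\qquad r_n:=\kappa R_nN_n^{-3},\qquad\alpha_n:=A2^{-n}.
\]
Let $P_n$ be the set of the $N_n^3$ points of $(R_n/N_n)\Z^3$ that lie in $[R_n,2R_n)\times[0,R_n)^2$. We call the balls $\bar B(z,r_n)$, $z\in P_n$, the \emph{holes of generation $n$}. For any $x$ and $j\ge2$, the $j$-th nearest point of $P_n$ is at distance at least $cj^{1/3}R_n/N_n$. Hence
\begin{equation}\label{lattice}
\sideset{}{'}\sum_{z\in P_n}|x-z|^{-1}\le CN_n^3R_n^{-1},\qquad\sideset{}{'}\sum_{z\in P_n}|x-z|^{-3}\le CN_n^4R_n^{-3},
\end{equation}
where the prime means that one point nearest to $x$ is omitted. Define
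\[
W:=\sum_{n\ge n_0}\alpha_nW_n,\qquad W_n(x):=\sum_{z\in P_n}\min\Big(1,\frac{r_n}{|x-z|}\Big).
\]
By \eqref{lattice}, $W_n\le C$ and $|DW_n|\le W_n/r_n\le C/r_n$. So $W$ is continuous and superharmonic, and $0\le W\le1$. It is harmonic outside the closed set $\mathsf H$ formed by the holes and the origin.

Let $\varrho=|x-x'|$ be small, and let $n$ be the first index with $r_n\le\sqrt\varrho$. Splitting the sum at $n$ gives $|W(x)-W(x')|\le C(\sqrt\varrho+\alpha_n)$. Since $\frac12|\log\varrho|\le|\log r_n|\le C2^n$, we have $\alpha_n\le CA/|\log\varrho|$. Thus a multiple of $\omega_1$ is a modulus for $W$.

Put $\underline r_n:=R_nN_n^{-2}$ and $\bar r_n:=R_nN_n^{-3/2}$. For $z\in P_n$, consider the truncated cones
\begin{align*}
S_{n,z}&:=\{x:\ \underline r_n\le|x-z|\le\bar r_n,\ |x_1-z_1|\ge\tfrac34|x-z|\},\\
S'_{n,z}&:=\{x:\ 2\underline r_n\le|x-z|\le\tfrac12\bar r_n,\ |x_1-z_1|\ge\tfrac78|x-z|\}.
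\end{align*}
The sets $S_{n,z}$ are pairwise disjoint and do not meet $\mathsf H$. Let $S_n:=\bigcup_zS_{n,z}$, and let $S_{n_0-1}:=\emptyset$. Comparing first coordinates, we see that
\begin{equation}\label{apart}
\operatorname{dist}(S_n,P_{n'})\ge\tfrac14\max(R_n,R_{n'})\quad\text{for }n'\ne n .
\end{equation}
On $S_{n,z}$ we have $\partial_{11}|x-z|^{-1}\ge\frac12|x-z|^{-3}$ and $|x-z|^{-3}\ge N_n^{9/2}R_n^{-3}$. By \eqref{lattice} and \eqref{apart}, the contribution of all the other holes to $|\partial_{11}W|$ is at most
\[
C\alpha_nr_nN_n^4R_n^{-3}+C\kappa R_n^{-2}\le C\alpha_nr_nN_n^4R_n^{-3}.
\]
Therefore $\partial_{11}W\ge\frac14\alpha_nr_n|x-z|^{-3}$ on $S_{n,z}$.

Choose a smooth function $\chi_n$ with $0\le\chi_n\le1$, supported in $S_n$, equal to $1$ on each $S'_{n,z}$, and such that $\|\chi_n\|_{C^2}\le CN_n^4R_n^{-2}$. Then
\begin{equation}\label{q}
\chi_n\,\partial_{11}W\ge q_n,\qquad q_n(x):=\tfrac14\alpha_nr_n\sum_{z\in P_n}\one_{S'_{n,z}}(x)|x-z|^{-3}.
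\end{equation}
In the normalized mass of $q_n$, a logarithm compensates for the smallness of $\alpha_n$:
\[
M_n:=R_n^{-1}\int q_n=c\,\kappa\alpha_n\log\frac{\bar r_n}{4\underline r_n}\ge c\,\kappa A .
\]

\noindent\textbf{Step 3: The gain before the first hole.}
Let $\tau$ be the hitting time of $\mathsf H$. We show that $\kappa$ and $A$ can be chosen so that, for every $\phi\ge0$ satisfying \eqref{small},
\begin{equation}\label{gain}
\E_{t,x}\int_t^{\tau\wedge(t+R_n^2)}q_n(X_s)ds\ge2\qquad\text{for }n\ge n_0,\ x\in S_n\cup S_{n-1}.
\end{equation}
Lemma \ref{lem:gauss} applies to $X$ with absolute constants. Since $S_n$ lies within distance $CR_n$ of such a point $x$, it gives
\[
\E_{t,x}\int_t^{t+R_n^2}q_n(X_s)ds\ge cM_n .
\]
It also gives, for every starting point and every Borel $q\ge0$,
\begin{equation}\label{green}
\E_{t,x}\int_t^{t+2}q(X_s)ds\le C\int\frac{q(y)}{|x-y|}dy .
\end{equation}

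For $q=q_n$, the right-hand side of \eqref{green} is at most $CM_n$ for all $x$. Indeed, the mean of $|x-y|^{-1}$ over a sphere of radius $\varrho$ is at most $1/\varrho$. So the cone at the point of $P_n$ nearest to $x$ contributes at most $C\alpha_nr_n/\underline r_n\le CM_n$. Each of the other cones has mass $M_nR_nN_n^{-3}$, and $|x-y|\ge\frac12|x-z|$ on it. They contribute at most $CM_n$ by \eqref{lattice}.

After reaching $\bar B(z,r)$, the process spends an expected time at least $cr^2$ in $B(z,2r)$. By \eqref{green}, the probability of reaching $\bar B(z,r)$ within unit time is therefore at most $Cr/|x-z|$. In particular, the origin is not hit. Let $x\in S_n\cup S_{n-1}$. By \eqref{lattice} and \eqref{apart}, the holes of generation $n'$ are reached within unit time with probability at most $C\kappa\min(1,R_{n'}/R_n)$.

For $J\ge2$, the holes of the generations $n'\le n-J$ are at distance at least $c4^JR_n$ from $x$. The probability of reaching any of them within time $R_n^2$ is at most $C4^{-J}$. Taking $J=\lceil2\kappa^{-1/2}\rceil$, we get
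\[
\PP_{t,x}(\tau\le t+R_n^2)\le C(\kappa J+4^{-J})\le C\sqrt\kappa .
\]
By the strong Markov property, the left-hand side of \eqref{gain} is at least $(c-C\sqrt\kappa)M_n$. We fix $\kappa$ so that this is at least $cM_n/2$, and then $A$ so that $cM_n/2\ge2$.

\medskip\noindent\textbf{Step 4: The function $\phi$.}
Let $t_n:=1-2^{-n}$ and $\epsilon_n:=N_n^{-8}$. Define
\[
\rho_n(t):=\min\Big\{\epsilon_n,\ \epsilon_{n+1}\big(2^{(t_n-t)/R_n^2}-1\big)^+\Big\},\qquad\phi(t,x):=\sum_{n\ge n_0}\rho_n(t)\chi_n(x).
\]
Each $\rho_n$ is non-increasing, vanishes for $t\ge t_n$, and has Lipschitz constant at most $2\epsilon_nR_n^{-2}$. Since $\sum_n\epsilon_nN_n^4R_n^{-2}<\infty$, condition \eqref{small} holds for $n_0$ large. For $t\le t_n$ we have
\begin{equation}\label{rho}
\rho_n(t)\le2\rho_n(t+R_n^2)+\epsilon_{n+1},\qquad\rho_{n+1}(t+R_{n+1}^2)=\epsilon_{n+1}.
\end{equation}
The first relation follows from $2^v-1=2(2^{v-1}-1)+1$. The second holds because $(t_{n+1}-t_n)/R_{n+1}^2=8^{n+1}$, whereas $\epsilon_{n+1}/\epsilon_{n+2}=2^{8\cdot2^{n+1}}$.

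It remains to check \eqref{goal} at a point where $\phi(t,x)>0$. Then $x\in S_n$ and $t<t_n$ for exactly one $n$, and $t+R_n^2\le1$. Outside $\mathsf H$ we have $(\Delta+\phi\,\partial_{11})W=\phi\,\partial_{11}W\ge0$. We use the stopping time $\tau\wedge1$ and It\^o's formula, and then \eqref{q}. We then apply \eqref{gain} to the generations $n$ and $n+1$, and finally \eqref{rho}:
\begin{align*}
U(t,x)-V(t,x)&\ge\E_{t,x}\int_t^{\tau\wedge1}\big(\rho_n(s)q_n(X_s)+\rho_{n+1}(s)q_{n+1}(X_s)\big)ds\\
&\ge2\rho_n(t+R_n^2)+2\rho_{n+1}(t+R_{n+1}^2)\ \ge\ \rho_n(t)\ \ge\ \phi(t,x).\qedhere
\end{align*}
\end{proof}

\begin{corollary}
Let $m\ge3$, $k=d\ge3$ and $\gamma>0$. The following are equivalent:
\begin{itemize}
\item[i)] for every horizon, and all data satisfying (H1)--(H4) with $\omega$ a multiple of $\omega_\gamma$, system \eqref{pde} has a unique viscosity solution;
\item[ii)] $\gamma>1$.
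\end{itemize}
\end{corollary}

\begin{proof}
If $\gamma>1$, Theorem \ref{thm:main} applies. If $\gamma\le1$, a bounded function with modulus $C\omega_1$ has modulus $C'\omega_\gamma$, so we can use Theorem \ref{thm:counter}. To reach larger $k$, we add space variables on which nothing depends. To reach larger $m$, we add modes with $f_i=0$ and $h_i=4$, and charge $8$ for every switch to or from them. The new components equal $4$, and the new obstacles are never active.
\end{proof}

\begin{remark}
We have not decided whether uniqueness holds for moduli that are $o(1/|\log r|)$ without being Dini. Nor have we decided whether it can fail when $m=2$ or $k\le2$. For \eqref{fb}, uniqueness is proved only under the additional assumption (H6).
\end{remark}

\end{document}
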